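\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\step}[2]{\smallbreak\noindent\textbf{Step #1} \textit{(#2)}.}
\numberwithin{equation}{section}

\title[The cost of bounded gain]{The cost of bounded gain in linear discrete-time distribution steering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{distribution steering, Markov policy, Lipschitz feedback, signaling, planarity}

\begin{document}

\begin{abstract}
We ask how closely an $L$-Lipschitz Markov policy can match a controller that remembers the initial state, when the task is to realize a transport map in mean square. We treat invertible linear systems with $m$ inputs that are nonredundant over the horizon, bounded initial densities of compact support, and $C^1$ maps. The excess cost is $O(L^{-1})$ and is governed by collisions between optimal open-loop trajectories. A nondegenerate collision at time one forces an excess of order at least $L^{-1}$ if $m=1$. If $m=2$, it forces $L^{-5/3}$ when two trajectories meet and $L^{-14/9}$ when three or more do. Any other nondegenerate collision forces $L^{-2}$. When the optimal open-loop flow has no critical points, we construct policies that attain the rate of the worst collision.
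\end{abstract}

\maketitle

\section{Introduction}
In distribution steering, one feedback law has to carry a whole population of initial states to a prescribed distribution. Dom\'inguez Corella and Gonz\'alez-S\'anchez \cite{DG} formulate the discrete-time problem through a transport map $\mathfrak t$, and minimize
\begin{equation}\label{loss}
\frac12\,\E|x_T-\mathfrak t(x_0)|^2
\end{equation}
over Markov policies $u_t=\varphi_t(x_t)$. They obtain a necessary condition for differentiable optimal policies and propose a gradient method.
\smallbreak
The loss \eqref{loss} depends on $x_0$, which a Markov policy no longer sees after the first step. If the best trajectories from two initial states meet and then part, the policy cannot follow both. It has to record in the state which trajectory it is on, and writing and reading a small record take large derivatives. This leads to our question: \textit{what is the smallest loss attainable by policies with Lipschitz constant $L$?}
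\smallbreak
We study it for invertible linear systems with nonredundant inputs, bounded initial densities of compact support, and $C^1$ targets. Suppose that the optimal open-loop flow has no critical points and that its worst type of collision, if any, occurs in a nondegenerate way. We prove that the excess over the optimal cost with memory then either vanishes for large $L$ or has exactly one of the orders
\[
L^{-1},\qquad L^{-14/9},\qquad L^{-5/3},\qquad L^{-2}.
\]
All four occur. The exponents have a topological origin. Colliding subpopulations must be confined to disjoint, nearly dense networks in the $m$-dimensional space of first inputs. For $m\ge3$ there is room for any number of grids, and for $m=1$ the networks cannot be connected. The plane holds two interlocking trees with short paths. It does not hold three, because the graph $K_{3,3}$ is not planar.
\smallbreak
Discrete-time steering has also been approached through covariance control and optimal transport \cite{Bakolas,deBadyn,Terpin}. For chance-constrained covariance steering, Kumagai and Oguri \cite{KO} show that optimal affine policies with memory have Markov realizations. In continuous time, merging trajectories are a known obstacle to implementing a map by feedback; see Raginsky \cite{Raginsky} and Abdelgalil and Georgiou \cite{AG}. Those two papers deal with exact implementation. We know of no earlier rate in $L$ for \eqref{loss}.
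\smallbreak
The use of the state as a channel goes back to Witsenhausen \cite{Witsenhausen}, and lattice strategies for his problem are analyzed in \cite{GPS}. Storing information in the low-order digits of a control, as in the proof of Proposition \ref{prop}, is an idea from \cite{Bismut,SA}. Labeling by shifted lattices is the quantization index modulation of \cite{CW}. These encoders are discontinuous, and our exponents measure the price of making them Lipschitz. Kvalheim and Sontag \cite{KS} show qualitatively that continuous autoencoders can confine topological obstructions to sets of small measure. Our dyadic tree is of the kind used for low-stretch spanning trees of the grid \cite{AKPW}, and the benefit of branching is familiar from \cite{KM}.
\smallbreak
Section 2 contains the model, the results and two examples. Section 3 contains the proofs.
\smallbreak
{\sc Notation.} We write $|\cdot|$ for the Euclidean norm, $\mathbb B(z,s)$ for a closed ball, and $\mathbf e_i$ for the coordinate vectors. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the data, but never on $L$ or on the policy. We write $f\asymp g$ if $cg\le f\le Cg$. A map that depends on $L$ is called bounded if its norm is at most $C$.

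\section{Problem formulation and results}

\subsection{The model}
Let $T\ge2$, $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. A \textit{Markov policy} $\varphi$ consists of Borel maps $\varphi_0,\dots,\varphi_{T-1}:\R^n\to\R^m$. For $x_0$ with law $\mu$, its states and cost are
\[
x_{t+1}=Ax_t+B\varphi_t(x_t),\qquad \mathcal J(\varphi):=\frac12\,\E|x_T-\mathfrak t(x_0)|^2 .
\]
The following hypotheses are in force throughout.
\begin{itemize}
\item[(H1)] $A$ is invertible and $\mathcal C:=[A^{T-1}B,\dots,AB,B]$ has rank $mT$.
\item[(H2)] $\mu$ has compact support $K$ and a bounded density, and $\mathfrak t:\R^n\to\R^n$ is of class $C^1$.
\end{itemize}
The rank condition says that the inputs are nonredundant. Hypothesis (H1) holds for generic $(A,B)$ when $mT\le n$.
\smallbreak
For each $x$, a unique sequence $u^*(x)=(u_0^*(x),\dots,u^*_{T-1}(x))$ minimizes $|A^Tx+\mathcal Cu-\mathfrak t(x)|$, where $A^T$ is the $T$th power of $A$. Let $X_t(x)$ be the state that it produces at time $t$ from $x$. The maps $u_t^*$ and $X_t$ are $C^1$. A controller that remembers $x_0$ has optimal cost
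\[
V:=\frac12\,\E|X_T(x_0)-\mathfrak t(x_0)|^2 .
\]
The \textit{gain} of $\varphi$ is the largest of the Lipschitz constants of the $\varphi_t$. We study the gap
\[
\mathcal G(L):=\inf\big\{\mathcal J(\varphi):\ \varphi\text{ has gain at most }L\big\}-V\ \ge0 .
\]
Mollification does not increase the gain. The infimum is therefore unchanged if the policies must have uniformly continuous derivatives, as in \cite{DG}.

\begin{proposition}\label{prop}
Under {\rm(H1)} and {\rm(H2)}, $\mathcal G(L)\le C/L$ for all $L\ge1$.
\end{proposition}

\subsection{The four exponents}
Let $1\le t\le T-1$ and $k\ge2$. A \textit{$k$-fold collision at time $t$} consists of distinct points $x^1,\dots,x^k\in K$ with the same image under $X_t$. It is a \textit{crossing} if, in addition,
\begin{itemize}
\item[(i)] the next controls $u_t^*(x^j)$ are pairwise distinct;
\item[(ii)] the Jacobians $X_t'(x^j)$ are invertible;
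\item[(iii)] the density of $\mu$ is bounded away from zero near each $x^j$.
\end{itemize}
The target is \textit{regular} if $X_t'(x)$ is invertible for all $x\in K$ and $1\le t\le T-1$. To a $k$-fold collision at time $t$ we assign the exponent
\[
\alpha(t,k):=\begin{cases}
1&\text{if } t=1,\ m=1,\\
14/9&\text{if } t=1,\ m=2,\ k\ge3,\\
5/3&\text{if } t=1,\ m=2,\ k=2,\\
2&\text{if } t\ge2\text{ or } m\ge3 .
\end{cases}
\]

\begin{theorem}\label{main}
Let {\rm(H1)} and {\rm(H2)} hold.
\begin{enumerate}
\item[(a)] If there is a $k$-fold crossing at time $t$, then $\mathcal G(L)\ge cL^{-\alpha(t,k)}$ for all $L\ge1$.
\item[(b)] Let the target be regular. If there are no collisions, then $\mathcal G(L)=0$ for large $L$. Otherwise $\mathcal G(L)\le CL^{-\alpha}$ for all $L\ge1$, where $\alpha$ is the smallest exponent of a collision.
\end{enumerate}
\end{theorem}

For a regular target, the bounds match as soon as one collision of smallest exponent is a crossing. On convex supports this is the typical case.

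\begin{corollary}\label{cor}
Suppose also that $K$ is convex and that the density of $\mu$ is bounded away from zero on $K$. Among regular targets, with the $C^1(K)$ topology, there is an open dense set on which either $\mathcal G(L)=0$ for large $L$, or $\mathcal G(L)\asymp L^{-\alpha}$ with $\alpha$ as in Theorem \ref{main}{\rm(b)}.
\end{corollary}

By Proposition \ref{prop}, the infimum of $\mathcal J$ over all Markov policies is $V$. In the presence of a crossing, a policy within a small $\varepsilon$ of this value has gain at least $c\,\varepsilon^{-1/\alpha(t,k)}$. This applies to the iterates of any descent method, including that of \cite{DG}. For nonregular targets, Proposition \ref{prop} is our only upper bound. It is sharp when $m=1$ and there is a crossing at time one. We do not determine the rate in the other nonregular cases.

\subsection{Two examples}
Take $T=2$ and the double integrator
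\[
p_{t+1}=p_t+v_t,\qquad v_{t+1}=v_t+u_t,\qquad p_t,v_t\in\R^m .
\]
Here $\mathcal C$ is invertible, so $V=0$. Let $\mu$ be uniform on $\mathbb B(0,R)\subset\R^{2m}$.

\subsubsection{An exponential shear}
Let $m=2$ and identify $\R^2$ with $\mathbb C$. Consider the volume-preserving diffeomorphism $\mathfrak t(p,v)=(p+v+\exp v,\,v)$. Then $X_1(p,v)=(p+v,\exp v)$ and $u_1^*=v-\exp v$, so the target is regular. Two points collide exactly when they differ by a nonzero integer multiple of $(-2\pi i,2\pi i)$, and collisions of interior points are crossings. Hence, for large $L$,
\[
\mathcal G(L)\ \begin{cases}
=0&\text{if } R<\sqrt2\,\pi,\\
\asymp L^{-5/3}&\text{if }\sqrt2\,\pi<R<2\sqrt2\,\pi,\\
\asymp L^{-14/9}&\text{if } R>2\sqrt2\,\pi .
\end{cases}
\]
For $m\ge3$, replace $\exp v$ by $(\exp(v^{(1)}+iv^{(2)}),v^{(3)},\dots,v^{(m)})$. Then $\mathcal G(L)\asymp L^{-2}$ for all $R>\sqrt2\,\pi$.

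\subsubsection{An optimal transport map}
Let $m=1$, $R=2$ and $w=p+2v$. Let $\mathfrak t$ be the gradient of the convex function $\frac12p^2+\frac12v^2+\frac14w^4$. Then $X_1=(p+v,\,w^3-v)$, $\det X_1'=3w^2-1$ and $u_1^*=2v+w^3$. The points $(0,0)$ and $(-1,1)$ form a crossing, so $\mathcal G(L)\asymp L^{-1}$.

\section{Proofs}

\subsection{Preliminaries}
Call the coordinates $tm+1,\dots,tm+m$ of $\R^n$ \textit{block $t$}, and let $E_t:\R^m\to\R^n$ be the inclusion of this block. By (H1), some invertible $P$ satisfies $PA^{-t-1}B=E_t$ for $0\le t<T$. We replace $x_t$ by $PA^{-t}x_t$. This changes gains by a bounded factor and turns the dynamics into
\[
x_{t+1}=x_t+E_t\varphi_t(x_t).
\]
Thus step $t$ changes only block $t$. By the Pythagorean theorem, $\mathcal J(\varphi)-V=\frac12\E|\mathcal C(u-u^*(x_0))|^2$, where $u$ is the sequence of applied controls. Hence
\[
\mathcal J(\varphi)-V\asymp\mathcal E(\varphi):=\sum_{t=0}^{T-1}\E|\varphi_t(x_t)-u_t^*(x_0)|^2=\E|x_T-X_T(x_0)|^2 .
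\]
After a cutoff away from $K$, the $u_t^*$ are bounded and Lipschitz on $\R^n$. Since $\mathcal G$ is bounded and nonincreasing, we may take $L$ large. For upper bounds it suffices to find policies of gain $CL$.
\smallbreak
We use four standard facts.
\begin{itemize}
\item[(F1)] A Lipschitz map from a subset of a Euclidean space into a closed Euclidean ball extends to the whole space, with the same constant and with values in the same ball (Kirszbraun's theorem). The same holds for maps into a finite tree with its path metric \cite{AP,Kirk}.
\item[(F2)] In particular, uniformly bounded $C$-Lipschitz maps, given on sets at mutual distances at least $c/L$, have a common bounded $CL$-Lipschitz extension.
\item[(F3)] The projection $\Pi_s$ onto $\mathbb B(0,s)$, called \textit{truncation at $s$}, satisfies $|\Pi_sv-\Pi_{s'}v'|\le|v-v'|+|s-s'|$.
\item[(F4)] For every continuous map of $K_{3,3}$ into the plane, there are two edges without a common vertex whose images intersect (van Kampen; see \cite[Chapter 5]{Matousek}).
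\end{itemize}

\subsection{Proof of Proposition \ref{prop}}
Let $\delta=1/L$, and let $[\cdot]$ round each coordinate down to $\delta\Z$. Let $K'$ consist of the points of $K$ whose coordinates are all at distance at least $\delta^2$ from $\delta\Z$. Then $\mu(K\setminus K')\le C\delta$. Write $s_t(x)$ for block $t$ of $x$, and put $a_t=s_t+u_t^*$. Fix $\eta>0$, independent of $L$, with $\eta|[x]|\le1/4$ on $K$, and set
\[
v_t(x):=\big[a_t([x])\big]+\eta\delta\,s_t([x]).
\]
Let $Y_t(x)$ be $x$ with its blocks $0,\dots,t-1$ replaced by $v_0(x),\dots,v_{t-1}(x)$.

Let $x,x'\in K'$, and suppose that $[x]$ and $[x']$ differ by $d\ge\delta$ in some coordinate. If this coordinate has been replaced, then $Y_t(x)$ and $Y_t(x')$ differ in it either by $\eta\delta d$ or by at least $\delta/2$. If it has not, they differ by at least $d-\delta+2\delta^2\ge\delta d$. Since $d\le C$, it follows that
\[
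|v_t(x)-v_t(x')|\le C\big|[x]-[x']\big|\le CL\,|Y_t(x)-Y_t(x')| .
\]
So $Y_t(x)\mapsto v_t(x)-s_t(x)$ is a well-defined, bounded, $CL$-Lipschitz map on $Y_t(K')$. Extend it by (F1) to a map $\varphi_t$. For $x_0\in K'$ we get $x_t=Y_t(x_0)$, and so $|x_T-X_T(x_0)|\le C\delta$. Elsewhere the error is bounded. Hence $\mathcal E(\varphi)\le C\delta$. \qed

\subsection{Proof of Theorem \ref{main}(a)}
Let $\varphi$ have gain at most $L$.

\step{1}{Localization and the exponent $2$}
Put $b_j=u_t^*(x^j)$ and $8\gamma=\min_{i\ne j}|b_i-b_j|$. Let $h_j$ be the local inverse of $X_t$ at $x^j$. Choose a small cube $W$ centered at $X_t(x^1)$ on which the $h_j$ are bi-Lipschitz, with disjoint images. We may assume that, on $h_j(W)$, the density of $\mu$ is bounded below and $|u_t^*-b_j|\le\gamma$. Let $g_j(z)$ be the state that $\varphi$ produces at time $t$ from $h_j(z)$. A change of variables gives
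\begin{equation}\label{local}
\mathcal E(\varphi)\ge c\int_We(z)\,dz,\qquad e(z):=\sum_{j=1}^k\Big(|g_j(z)-z|^2+\mathbf 1\big\{|\varphi_t(g_j(z))-b_j|>2\gamma\big\}\Big).
\end{equation}
If $e(z)<1$, then $|\varphi_t(g_1(z))-\varphi_t(g_2(z))|\ge4\gamma$, and so $|g_1(z)-g_2(z)|\ge4\gamma/L$. Therefore $e\ge cL^{-2}$ on $W$. This settles all cases with exponent $2$.

\step{2}{Slicing and the exponent $1$}
From now on $t=1$. Then $g_j(z)-z$ lies in block $0$. Fix the other $n-m$ coordinates, and regard $g_j$ as a map from a cube $Q\subset\R^m$ to $\R^m$, and $\varphi_1$ as a map on $\R^m$. It suffices to bound $\int_Qe$ from below, uniformly in the fixed coordinates.

The closed sets $F_j=\{w\in\R^m:|\varphi_1(w)-b_j|\le3\gamma\}$ are pairwise disjoint. The map $g_j$ is $CL$-Lipschitz and $\varphi_1\circ g_j$ is $CL^2$-Lipschitz. So, for a segment $I\subset Q$ of length at least $1/L$ and for $0<s\le1$,
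\begin{equation}\label{segment}
g_j(I)\not\subset F_j\ \Longrightarrow\ \int_Ie\ge\frac c{L^2},\qquad\qquad \max_I|g_j-\id|\ge s\ \Longrightarrow\ \int_Ie\ge\frac{cs^3}L .
\end{equation}

Let $m=1$, say $Q=[0,\ell]$ with $\ell\le1$. By \eqref{segment}, either $\int_Qe\ge c/L$, or $g_1$ and $g_2$ move all points by less than $\ell/4$. In the latter case both images contain $J=[\ell/4,3\ell/4]$. For some $j\in\{1,2\}$, the set $J\setminus F_j$ has measure at least $\ell/4$. Its preimage under $g_j$ has measure at least $c/L$, and $e\ge1$ there. Again $\int_Qe\ge c/L$.

\step{3}{The exponent $5/3$}
Let $m=2$ and $r=L^{-1/3}$. Consider a square $R\subset Q$ of side $r$, say $R=[0,r]^2$. For $a,b\in[r/3,2r/3]$, put $I=[0,r]\times\{b\}$ and $I'=\{a\}\times[0,r]$. Suppose that $\int_Ie$ and $\int_{I'}e$ are both less than $c_0L^{-2}$, with $c_0$ a small constant. Since $r^3/L=L^{-2}$, \eqref{segment} shows that $g_1(I)\subset F_1$, that $g_2(I')\subset F_2$, and that the map
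\[
(s,s')\longmapsto g_1(s,b)-g_2(a,s')
\]
is within $r/4$ of $(s-a,\,b-s')$ on $R$. By the Poincar\'e--Miranda theorem this map has a zero, which contradicts $F_1\cap F_2=\emptyset$.

Thus the integral is at least $c_0L^{-2}$ either on all such $I$ or on all such $I'$, and $\int_Re\ge crL^{-2}$. Summing over $cr^{-2}$ disjoint squares gives $\int_Qe\ge cL^{-5/3}$.

\step{4}{The exponent $14/9$}
Let $m=2$ and $k\ge3$. Put $r=L^{-4/9}$ and $\delta=L^{-7/9}$, so that
\[
r\delta^2=L^{-2},\qquad L\delta^3=r^3 .
\]
For a square $R\subset Q$ of side $r$, write $\int_Re=\eta\,r^2\delta^2$. It is enough to prove that $\eta\ge c$, because then $\int_Qe\ge c\delta^2=cL^{-14/9}$.

Take four discs $O_0,\dots,O_3$ of radius $r/100$. The first is concentric with $R$. The others are centered at distance $r/3$ from its center, in directions $120^\circ$ apart. Choose independent uniform points $p_i\in O_i$. For $i=1,2,3$, set $I_i=[p_0,p_i]$ and $\Delta_i=\mathbb B(p_i,\delta)$. Each point $(1-s)p_0+sp_i$ with $0\le s\le1$ has density at most $Cr^{-2}$. Hence
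\begin{equation}\label{means}
\E\,e(p_i)\le C\eta\,\delta^2,\qquad \E\int_{I_i}e\le C\eta\,r\delta^2=C\eta L^{-2}.
\end{equation}
We claim that, with probability at least $1-C\eta$,
\begin{equation}\label{events}
g_j(p_i)\in\Delta_i,\qquad g_j(I_i)\subset F_j,\qquad g_j(I_i)\cap\Delta_{i'}=\emptyset
\end{equation}
for all $i,i',j\in\{1,2,3\}$ with $i'\neq i$. For the first two properties this follows from \eqref{segment}, \eqref{means} and Markov's inequality.

If the third fails, then $|g_j-p_{i'}|\le2\delta$ on a part of $I_i$ of length at least $c\delta/L$. On that part $e\ge r^2/16$, because $\dist(I_i,p_{i'})\ge3r/10$. The probability of this failure is therefore at most
\[
\frac{CL}{\delta r^2}\,\E\int_{I_i}e\cdot\mathbf 1\{|g_j-p_{i'}|\le2\delta\}\ \le\ \frac{CL}{\delta r^2}\cdot\frac{\delta^2}{r^2}\cdot\eta\,r\delta^2=C\eta .
\]
Here we integrated first in $p_{i'}$, which is independent of $I_i$. This proves the claim.

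If $\eta$ is small, some choice of the points satisfies \eqref{events}. Join $g_j(p_0)$ to $p_i$ by the path $g_j|_{I_i}$ followed by the segment $[g_j(p_i),p_i]\subset\Delta_i$. The sets $F_j$ are disjoint, and so are the discs $\Delta_i$. We have thus mapped $K_{3,3}$ into the plane so that edges without a common vertex have disjoint images. This contradicts (F4). \qed

\subsection{Storing a label in the state}
A \textit{code} consists of a $CL$-Lipschitz map $\Psi_\lambda:\R^m\to\R^m$ and a closed set $N_\lambda\subset\R^m$ for each label $\lambda$ in a finite set. We require that the $N_\lambda$ be at mutual distances at least $c/L$, and that the displacements $\Psi_\lambda-\id$ be bounded. We also require all the sets and displacements to be periodic under one lattice. The \textit{loss} $\kappa_\lambda$ is the mean, over a period, of
\[
|\Psi_\lambda(z)-z|^2+\mathbf 1\{\Psi_\lambda(z)\notin N_\lambda\}.
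\]

\begin{lemma}\label{codes}
Fix $q\in\mathbb N$ and $C_1>0$, and let $L$ be large.
\begin{enumerate}
\item[(a)] If $m\ge3$, there is a code with labels $1,\dots,q$ and $\kappa_j\le CL^{-2}$.
\item[(b)] If $m=2$, there is a code with labels $1,\dots,q$ and $\kappa_j\le CL^{-14/9}$.
\item[(c)] If $m=2$, there are a code with labels $1,\dots,q,+,-$, and a tiling by its period squares, of side at most $L^{-1/3}$, such that:
\begin{itemize}
\item[(i)] $\kappa_\pm\le CL^{-5/3}$, while $\kappa_j\le C/L$ and $|\Psi_j-\id|\le C/L$ for $j=1,\dots,q$;
\item[(ii)] $\Psi_\pm$ map each tile into itself and fix its boundary pointwise, and $N_\pm$ are at distance at least $c/L$ from these boundaries;
\item[(iii)] for all $z$ outside a fraction $C(\log L)/L$ of each tile, the ball $\mathbb B(z,C_1L^{-2})$ lies in the interior of the tile, every $\Psi_\lambda$ is constant on this ball, and $|\Psi_\lambda(z)-z|\le C/L$.
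\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1} \textit{(Grids)}. Let $\delta=1/L$. Let $\psi:\R\to\R$ be continuous, equal to $k\delta$ on $[k\delta,(k+1)\delta-\delta^2]$ for $k\in\Z$, and affine on the remaining intervals. It is $L$-Lipschitz, and the remaining intervals fill a fraction $1/L$ of the line. Let $\psi$ act on vectors coordinatewise.

Put $w_j=(j\delta/q)(1,\dots,1)$ and $\Psi_j=\psi+w_j$. Let $N_j$ be the set of points with at least $m-1$ coordinates in $\delta\Z+j\delta/q$. Since $2(m-1)>m$, these sets are at mutual distances at least $\delta/q$. If $\Psi_j(z)\notin N_j$, then two coordinates of $z$ lie in the remaining intervals. Hence $\kappa_j\le CL^{-2}$, which proves (a).

\step{2}{Serpentines}
Let $r=L^{-4/9}$ and $\delta=L^{-7/9}$. In the strip $[0,r]\times\R$, consider the rows
\[
\Big[\frac{q+1-j}L,\ r-\frac jL\Big]\times\Big\{k\delta+(-1)^k\frac jL\Big\},\qquad k\in\Z .
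\]
Join row $k$ to row $k+1$ by a vertical segment, at the right end for even $k$ and at the left end for odd $k$. This gives a polygonal line $\Sigma_j$. The lines $\Sigma_1,\dots,\Sigma_q$ run parallel, at distance at least $1/L$ from one another and from the boundary of the strip.

On the band $|z_2-k\delta|\le\delta/2-r/L$, send $z$ to the nearest point of row $k$ of $\Sigma_j$. Consecutive bands are separated by a gap of height $2r/L$. There, interpolate the arclength parameter of $\Sigma_j$ affinely in $z_2$. This parameter changes by at most $3r$ across a gap, so we get a $CL$-Lipschitz map of the strip into $\Sigma_j$. In the bands its displacement is at most $C\delta$, with horizontal component at most $q/L$. In the gaps, which fill a fraction $2r/(\delta L)$ of the strip, it is at most $Cr$.

Truncate the horizontal displacement at $L\dist(z_1,\{0,r\})$. This alters the map on at most a fraction $C/(rL^2)$ of the bands and a fraction $C/L$ of the gaps. The new map preserves both boundary lines. Extend it and $\Sigma_j$ by reflection in the lines $z_1\in r\Z$ to obtain $\Psi_j$ and $N_j$. Then
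\[
\kappa_j\le C\Big(\delta^2+\frac{r^3}{\delta L}+\frac1{rL^2}+\frac r{\delta L^2}\Big)\le CL^{-14/9},
\]
which proves (b).

\step{3}{Two interlocking trees}
Let $\delta=1/L$ and $r=M\delta$, where $M$ is the power of two with $\frac12L^{-1/3}<r\le L^{-1/3}$. Divide the tile $R=[0,r]^2$ into cells of side $\delta$. Let $\nu(i)$ be the exponent of $2$ in $i$, with $\nu(0)=\infty$. For $v=(i,i')$, put $\mathbf d(v)=\mathbf e_1$ if $\nu(i')\ge\nu(i)$, and $\mathbf d(v)=\mathbf e_2$ otherwise.

Form a tree $\Gamma_-$ by joining each $v\in\{0,\dots,M-1\}^2$ other than $(0,0)$ to $v-\mathbf d(v)$. Form a tree $\Gamma_+$ by joining each $v\in\{1,\dots,M\}^2$ other than $(M,M)$ to $v+\mathbf d(v)$. Inside $R$, set
\[
N_-=\delta\big(\Gamma_-+(\tfrac14,\tfrac14)\big),\qquad N_+=\delta\big(\Gamma_+-(\tfrac14,\tfrac14)\big).
\]
Each cell contains one vertex of each tree, and both trees stay $\delta/4$ away from $\partial R$. If $\mathbf d(v)=\mathbf e_1$, then the edge $[v,v+\mathbf e_1]-(\frac12,\frac12)$ crosses only one edge of the integer grid, namely $[v-\mathbf e_2,v]$, which is not in $\Gamma_-$. The case $\mathbf d(v)=\mathbf e_2$ is symmetric. Hence $\dist(N_+,N_-)\ge\delta/2$.

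Away from the corners of a dyadic subsquare of $[0,M]^2$, the vector $\mathbf d$ is vertical on its vertical sides and horizontal on its horizontal sides. So the paths of $N_-$ that start in a dyadic subsquare of $R$ reach its lower left cell before leaving it, and those of $N_+$ reach its upper right cell. These paths are monotone. Therefore two vertices of one tree in a dyadic square of side $2\ell$ are at path distance at most $8\ell$.

\step{4}{Mapping onto the trees}
For $0<i<M$, assign the \textit{size} $\ell=2^{\nu(i)}\delta$ to the lines $z_1=i\delta$ and $z_2=i\delta$. Remove the open slabs of half-width $\ell/L\le r\delta/2$ around these lines, and call what is left of a cell its core. Send each core to the vertex of $N_\pm$ in its cell. If the smallest dyadic square containing two different cells has side $2\ell$, then a slab of size $\ell$ separates their cores. So this map is $4L$-Lipschitz for the path metric. By (F1), it extends to a $4L$-Lipschitz map $\widetilde\Psi_\pm:R\to N_\pm$.

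Let $\ell(s)$ be the size of the slab containing the coordinate value $s$, and $\ell(s)=0$ if there is none. A point $z$ is within $(\ell(z_1)+\ell(z_2))/L$ of the core of its cell. Thus
\[
|\widetilde\Psi_\pm(z)-z|\le C\big(\delta+\ell(z_1)+\ell(z_2)\big).
\]
The function $\ell(\cdot)$ takes each of the values $\delta,2\delta,4\delta,\dots,r/2$ on a fraction $1/L$ of $[0,r]$. Its mean is at most $r/L$ and its mean square is at most $r^2/L$.

Define $\Psi_\pm$ by truncating the displacement of $\widetilde\Psi_\pm$ at $L\dist(z,\partial R)$, and extend the displacements and the trees periodically. Then (ii) holds. The truncation acts only within $Cr/L<\delta/2$ of $\partial R$. If it acts at $z$ and the nearest side is vertical, then $\ell(z_1)=0$, and so $\dist(z,\partial R)\le C(\delta+\ell(z_2))/L$. Horizontal sides are similar. So it acts on an area of at most $Cr/L^2$, and
\[
\kappa_\pm\le C\Big(\delta^2+\frac{r^2}L+\frac1{rL^2}\Big)\le CL^{-5/3}.
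\]

For $j=1,\dots,q$, take $w_j=(\frac12+\frac j{8q})(\delta,\delta)$, $\Psi_j=\psi+w_j$ and $N_j=\delta\Z^2+w_j$, with $\psi$ from Step 1. Every point of $N_\pm$ has a coordinate in $\delta(\Z\mp\frac14)$, so $\dist(N_j,N_\pm)\ge\delta/8$. This gives a code that satisfies (i). Finally, the conclusion of (iii) holds for every $z$ whose distance from the slabs and from $\partial R$ exceeds a large multiple of $L^{-2}$. The other points fill at most a fraction $C(\log L)/L$ of $R$, since there are $\log_2M$ sizes.
\end{proof}

\subsection{Proof of Theorem \ref{main}(b)}
The case $\alpha=1$ is Proposition \ref{prop}. All the policies below are bounded, so a set of initial states contributes at most $C$ times its measure to $\mathcal E$.

\step{1}{Local inverses}
By regularity and compactness, there is $\rho>0$ such that
\begin{equation}\label{inverse}
|x-x'|\le C|X_t(x)-X_t(x')|\qquad\text{for }x,x'\in K,\ |x-x'|\le\rho,\ 1\le t\le T-1 .
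\end{equation}
By (F1), for each $S\subset K$ of diameter at most $\rho$ there is a bounded $C$-Lipschitz map $h_{S,t}:\R^n\to\R^n$ with $h_{S,t}\circ X_t=\id$ on $S$. If there is no collision at time $t$, such a map also exists for $S=K$. If there are no collisions at all, the policy $\varphi_0=u_0^*$, $\varphi_t=u_t^*\circ h_{K,t}$ has $\mathcal E(\varphi)=0$.

In general, let $x_0\in S$, and suppose that the control $u_t^*(h_{S,t}(x_t))$ is applied at all times $t\ge\tau$. It differs from $u_t^*(x_0)$ by at most $C|x_t-X_t(x_0)|$. By induction,
\begin{equation}\label{track}
|x_T-X_T(x_0)|\le C\,|x_\tau-X_\tau(x_0)| .
\end{equation}

\step{2}{The cases $m\ge3$ and $\alpha=14/9$}
Fix a grid of half-open cubes of diameter at most $\rho$, and let $Q_1,\dots,Q_q$ be those that meet $K$. Let $d(x)$ be the distance from $x$ to the faces of the grid. By (H2), $\mu\{d\le s\}\le Cs$. Let $a(x)$ be block $0$ of $X_1(x)$. Take the code of Lemma \ref{codes}(a) or (b), give the points of $Q_j$ the label $\lambda(x)=j$, and put
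\begin{equation}\label{first}
\varphi_0(x):=u_0^*(x)+\Pi_{Ld(x)}\big(\Psi_{\lambda(x)}(a(x))-a(x)\big),\qquad x\in K .
\end{equation}
The second term is $CL$-Lipschitz within each cube, by (F3), and its norm is at most $Ld$. So $\varphi_0$ is $CL$-Lipschitz on $K$, and we extend it by (F1). For $t\ge1$, (F2) gives $\varphi_t$ equal to $u_t^*\circ h_{K\cap Q_j,t}$ on $N_j\times\R^{n-m}$ for each $j$.

Let $x_0\in K\cap Q_j$. If the truncation is inactive and $\Psi_j(a(x_0))\in N_j$, then block $0$ stays in $N_j$ from time one on, and \eqref{track} holds with $\tau=1$. Now translate the code by a random vector, uniform over a period. The position of $a(x_0)$ relative to the code is then uniform and independent of $x_0$. The truncation is therefore active with probability at most $C\sum_j\sqrt{\kappa_j}/L$. So some translate satisfies
\[
\mathcal E(\varphi)\le C\sum_j\big(\kappa_j+\sqrt{\kappa_j}/L\big)\le C\big(\max_j\kappa_j+L^{-2}\big),
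\]
as required.
\smallbreak
Two cases remain: there is no collision at time one, or $m=2$ and there is no triple collision at time one. Later collisions may have any multiplicity.

\step{3}{Recovering $x_0$ at time one}
In both cases we construct bounded $CL$-Lipschitz maps $\varphi_0$ and $D:\R^n\to\R^n$, and a set $K_1\subset K$. With $\sigma(x)=x+E_0\varphi_0(x)$, they will satisfy, for a constant $c_1>0$ and all $x\in K_1$,
\begin{equation}\label{decode}
D\text{ is $C$-Lipschitz on }\mathbb B(\sigma(x),c_1/L),\qquad |D(\sigma(x))-x|\le C|\sigma(x)-X_1(x)| .
\end{equation}
Let $C_1\ge1$ be a Lipschitz constant of $X_1$. Call $x\in K$ \textit{slow} if $|\sigma(x')-\sigma(x)|\le C_1L^{-2}$ for all $x'\in K\cap\mathbb B(x,L^{-2})$. Put
\[
\varepsilon:=\mu(K\setminus K_1)+\E|\sigma(x_0)-X_1(x_0)|^2,\qquad \beta:=\mu\{x\text{ is not slow}\}.
\]
If there is no collision at time one, take $\varphi_0=u_0^*$, $D=h_{K,1}$ and $K_1=K$. Then $\varepsilon=\beta=0$.
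\smallbreak
Now let $m=2$, with no triple collision at time one. We shall arrange that
\begin{equation}\label{goal}
\varepsilon+\beta/L\le CL^{-5/3}.
\end{equation}
Let $W\subset\R^n$ have diameter at most $\rho'$. By \eqref{inverse}, two points of $K\cap X_1^{-1}(W)$ are either within $C\rho'$ of each other or more than $\rho$ apart. For small $\rho'$, this divides the set into clusters. If three clusters occurred for arbitrarily small $\rho'$, compactness would give a triple collision. So we can fix $\rho'$ such that $K\cap X_1^{-1}(W)$ is always the union of two sets $S_W^\pm$, possibly empty, of diameter at most $\rho$, whose points are more than $\rho$ apart from those of the other set.

Choose the grid of Step 2 with cubes of diameter at most $\min(\rho,\rho'/2)$, and take the code of Lemma \ref{codes}(c). Partition $\R^n$ into half-open boxes $W=R\times Q'$, where $R$ is a tile and $Q'$ is the projection of a grid cube onto the last $n-2$ coordinates. Recall that $X_1$ does not change these coordinates. For $x\in K$, let $W$ be the box containing $X_1(x)$, and set
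\[
\lambda(x)=\begin{cases}
j&\text{if } d(x)<1/L\text{ and }x\in Q_j,\\
\pm&\text{if } d(x)\ge1/L\text{ and }x\in S_W^\pm .
\end{cases}
\]
Define $\varphi_0$ by \eqref{first}, with $d$ replaced by $\tilde d=\min(d,|d-1/L|)$. Again $\mu\{\tilde d\le s\}\le Cs$.

To see that $\varphi_0$ is $CL$-Lipschitz on $K$, it suffices to consider $x,x'$ with different labels and $|x-x'|\le\rho$. Either $\tilde d$ vanishes somewhere on $[x,x']$, or the labels are $+$ and $-$ and the points $a(x),a(x')$ lie in different tiles. In both cases the second term of \eqref{first} is at most $CL|x-x'|$ at both points. In the latter case this follows from Lemma \ref{codes}(c)(ii). Extend $\varphi_0$ by (F1).

The sets
\[
N_j\times\R^{n-2}\qquad\text{and}\qquad(N_\pm\cap R)\times\{y\in Q':\dist(y,\partial Q')\ge1/L\}
\]
are at mutual distances at least $c/L$. For small $c_1$, (F2) gives a map $D$ equal to $h_{K\cap Q_j,1}$ and to $h_{S^\pm_{R\times Q'},1}$, respectively, on their $c_1/L$-neighborhoods. Let $K_1$ be the set where the truncation is inactive and $\Psi_{\lambda(x)}(a(x))\in N_{\lambda(x)}$. Then \eqref{decode} holds.

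Translate the code and its tiling at random, and bound each error by the sum over the possible labels. As in Step 2, the labels $\pm$ contribute at most $C(\kappa_++\kappa_-+L^{-2})$ to the mean of $\varepsilon$. The other labels are used on a set of measure at most $C/L$ that does not depend on the translation. They have loss at most $C/L$, and are truncated only where $\tilde d\le CL^{-2}$. So they contribute at most $CL^{-2}$.

Finally, suppose that $a(x)$ satisfies the conclusion of Lemma \ref{codes}(c)(iii), and that $\tilde d(x)$ exceeds a large multiple of $L^{-2}$. On $K\cap\mathbb B(x,L^{-2})$ the label is then constant and the truncation inactive. So block $0$ of $\sigma$ is constant there, and $x$ is slow. The mean of $\beta$ is thus at most $C(\log L)/L$, and some translate satisfies \eqref{goal}.
\smallbreak
It remains to construct, from \eqref{decode}, a policy of gain $CL$ with
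\begin{equation}\label{final}
\mathcal E(\varphi)\le C\big(\varepsilon+\beta/L+L^{-2}\big).
\end{equation}
For $T=2$, the choice $\varphi_1=u_1^*\circ D$ suffices. For $T\ge3$, the second control will write a new label. We first modify $\varphi_0$ so that little mass lies where that writing can fail.

\step{4}{Opening gaps}
Let $\delta=1/L$, and set
\[
\theta(z)=\Lambda z_1+z_{m+1},\qquad \Theta(z)=\theta\big(z+E_1u_1^*(D(z))\big).
\]
On each ball in \eqref{decode}, the function $\Theta(z)-\Lambda z_1$ is $C_2$-Lipschitz, with $C_2$ independent of $\Lambda$ and $L$. Fix $\Lambda=\max(2C_2,1/c_1)$. For $\omega\in\R$, let $K_2$ be the set of slow $x\in K_1$ with
\[
\dist\big(\Theta(\sigma(x)),\omega+\delta\Z\big)>(\Lambda+C_2)C_1L^{-2}.
\]
By averaging, we can choose $\omega$ so that $\mu(K_1\setminus K_2)\le\beta+C/L$.

For $x\in K_2$, define $p(x)$ by requiring $\Theta(\sigma(x))+\Lambda p(x)$ to be the midpoint of the interval of $\R\setminus(\omega+\delta\Z)$ that contains $\Theta(\sigma(x))$. Then $|p|\le\delta/(2\Lambda)\le c_1/(2L)$. If $x,x'\in K_2$ and $|x-x'|\le L^{-2}$, slowness shows that the two intervals coincide and that $|p(x)-p(x')|\le C|\sigma(x)-\sigma(x')|$. For other pairs we use the bound on $|p|$. Hence $p$ is $CL$-Lipschitz.

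Extend $p$ by (F1), keeping its bound, and add it to the first coordinate of $\varphi_0$. The state at time one becomes $\bar\sigma=\sigma+p\,\mathbf e_1$. For $x\in K_2$, the value $\Theta(\bar\sigma(x))$ is within $C_2|p(x)|\le\delta/4$ of a midpoint. So it is at distance at least $\delta/8$ from $\omega'+\delta\Z$ whenever $|\omega'-\omega|\le\delta/8$. Averaging over these $\omega'$, we find one with
\begin{equation}\label{gap}
\mu\big\{x\in K_1:\ \dist\big(\Theta(\bar\sigma(x)),\omega'+\delta\Z\big)\le L^{-2}\big\}\le\frac CL\,\mu(K_1\setminus K_2)\le C\big(\beta/L+L^{-2}\big).
\end{equation}

\step{5}{Writing the new label}
Take a grid of cubes of diameter $\rho/2$. By averaging over its translates, we may assume that $D(\bar\sigma(x_0))$ is within $L^{-2}$ of a face with probability at most $CL^{-2}$. Let $K_3$ be obtained from $K_1$ by removing this event, the set in \eqref{gap}, and the points with $|D(\bar\sigma(x))-x|>\rho/4$. By \eqref{decode},
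\begin{equation}\label{estimate}
|D(\bar\sigma(x))-x|\le C\big(|\sigma(x)-X_1(x)|+\delta\big)\qquad\text{on }K_1 .
\end{equation}
With Chebyshev's inequality, this gives $\mu(K\setminus K_3)\le C(\varepsilon+\beta/L+L^{-2})$.

Let $P_1,\dots,P_{q'}$, with $q'\le C$, be the cubes within $\rho/4$ of $K$. Let $S_j$ be the set of points of $K$ within $\rho/4$ of $P_j$; it has diameter at most $\rho$. For $z\in\bar\sigma(K_3)$, choose $j$ and $k$ with $D(z)\in P_j$ and $k\delta<\Theta(z)-\omega'<(k+1)\delta$, and set
\[
\pi(z):=\omega'+(k+j/q')\delta-\Theta(z).
\]
Then $|\pi|\le\delta$. Both $D$ and $\Theta$ are $C$-Lipschitz on $\mathbb B(z,c_1/(2L))$. By the definition of $K_3$, two points of $\bar\sigma(K_3)$ at distance at most $cL^{-2}$ therefore have the same $j$ and $k$. So $\pi$ is $CL$-Lipschitz. Extend it by (F1), and put $\varphi_1=u_1^*\circ D+\pi\mathbf e_1$.

The sets $Z_j=\theta^{-1}(\omega'+j\delta/q'+\delta\Z)$ are at mutual distances at least $c/L$. For $t\ge2$, (F2) gives $\varphi_t$ equal to $u_t^*\circ h_{S_j,t}$ on $Z_j$ for each $j$. Let $x_0\in K_3$, with $D(\bar\sigma(x_0))\in P_j$. Then $x_0\in S_j$ and $x_2\in Z_j$. Later controls do not change $\theta$, so \eqref{track} holds with $\tau=2$. Together with \eqref{estimate}, it gives
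\[
|x_T-X_T(x_0)|\le C\big(|\sigma(x_0)-X_1(x_0)|+\delta\big).
\]
This proves \eqref{final}. \qed

\subsection{Proof of Corollary \ref{cor}}
Fix $t$ and $k\in\{2,3\}$. Among regular targets, having no $k$-fold collision at time $t$ is an open property. Indeed, the radius $\rho$ in \eqref{inverse} is locally uniform in the target, so collisions pass to limits. Having a $k$-fold crossing at time $t$ is open by the inverse function theorem.

We show that the union of these two open sets is dense. Any small perturbation of $u^*$ comes from a small perturbation of $\mathfrak t$ with values in the range of $\mathcal C$. Given a collision $x^1,\dots,x^k$, fix an interior point $\bar x$ of $K$, and consider the interior points $x^j_s=(1-s)x^j+s\bar x$ for small $s>0$. Like the $x^j$, they agree outside blocks $0,\dots,t-1$. So their images under $X_t$ differ only in those blocks, and by $O(s)$. Take bump functions with fixed disjoint supports, equal to one near the $x^j$. Adding $O(s)$ multiples of them to $u_0^*,\dots,u_{t-1}^*$ makes the images equal. Adding such multiples to $u_t^*$ makes the next controls distinct. The result is a crossing.

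Intersect these open dense sets over $t$ and $k$. For a target in the intersection, every exponent of a collision is also the exponent of a crossing, and Theorem \ref{main} applies. \qed

\end{document}
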